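\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,times}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PTC}{\textsf{Plan-Test-Commit}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Sol}{\mathsf{S}}

\title{When asymptotically optimal bandit algorithms exist:\\ arbitrary models and super heavy symmetric noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

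\begin{document}
\maketitle

\begin{abstract}
We determine when a stochastic bandit model admits one algorithm that attains the Graves--Lai regret bound $c(\nu)\log T$ on all of its instances $\nu$. The model is an arbitrary set of instances, with no compactness, density or likelihood assumptions. Such an algorithm exists if and only if the linear program defining $c$ can be solved consistently from non-adaptive samples. No convergence rate is needed. For weakly $\sigma$-compact models, which include the usual heavy-tailed classes, it is necessary and sufficient that the single number $c(\nu)$ has a consistent estimator. We apply this to symmetric noise that may have no expectation, with or without linear structure. One algorithm is exactly optimal whenever the noise has a density, and is always within a factor $4$ of the bound. The factor $4$ cannot be improved, so the class of all symmetric noises has no asymptotically optimal algorithm.
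\end{abstract}

\section{Introduction}

We study the stochastic multi-armed bandit problem (MAB) with $K\ge2$ arms. Let $\cP$ be the set of distributions on a Polish space of observations. An instance is a tuple $\nu=(\nu_1,\dots,\nu_K)\in\cP^K$. In each round the agent picks an arm $i$ and sees an independent draw from $\nu_i$. The agent does not know the horizon. It knows a \emph{model} $\cM\subseteq\cP^K$ containing $\nu$, which describes both the noise and any structure linking the arms.

Arm $i$ has a value $\mu_i(\nu)$, for example its mean reward or its center of symmetry. Put $\mu^*(\nu)=\max_i\mu_i(\nu)$, $\Delta_i(\nu)=\mu^*(\nu)-\mu_i(\nu)$ and $O(\nu)=\{i:\Delta_i(\nu)=0\}$. If $N_i(T)$ counts the pulls of arm $i$ in $T$ rounds, the regret is
\[
R_T(\nu)=\sum_{i}\Delta_i(\nu)\,\EE_\nu N_i(T).
\]
An algorithm is \emph{consistent} if $R_T(\nu)=o(T^a)$ for all $a>0$ and $\nu\in\cM$. Every consistent algorithm satisfies $\liminf_T R_T(\nu)/\log T\ge c(\nu)$ \cite{LR,BK,GL}, where
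\begin{equation}\label{eq:GL}
c(\nu)=\inf\Big\{\sum_i\eta_i\Delta_i(\nu):\ \eta\in[0,\infty)^K,\ \sum_i\eta_i\KL(\nu_i,\lambda_i)\ge1\ \ \forall\lambda\in\Alt(\nu)\Big\},
\end{equation}
\[
\Alt(\nu)=\{\lambda\in\cM:\ \lambda_i=\nu_i\text{ for }i\in O(\nu),\ \ \mu^*(\lambda)>\mu^*(\nu)\}.
\]
Here $0\cdot\infty=0$ and $\inf\emptyset=\infty$.

Upper bounds usually start from an estimator with a known deviation bound. Dorn, Katrutsa, Latypov and Pudovikov \cite{Dorn} turned this into a template: any optimization method with a known high-probability rate yields a UCB algorithm. For symmetric noise without expectation they obtain regret of order $\log^3T$ on a fixed instance. In such a template the regret inherits every loss in the rate, so reaching \eqref{eq:GL} takes a new sharp concentration inequality for each noise class. We ask for which models \eqref{eq:GL} can be reached at all, and whether a rate is needed to reach it.

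\subsection{Related works}

Robust UCB for heavy tails is due to \cite{BCL}. Symmetric noise is treated in \cite{Zhong,Dorn,Kornilov,Tamas}, without exact constants. For unstructured models, exact constants are known for bounded rewards \cite{HT} and under a moment bound \cite{AJK}. The papers \cite{BSH,PA} give sufficient conditions for other classes, in the form of concentration properties. For product models, the preprint \cite{Evalues} relates attainability to the existence of log-optimal asymptotic e-processes, and settles countable classes. Such a process already carries the optimal exponential rate, whereas our criteria involve no rate.

Structured models with parametric noise are studied in \cite{GL,LS,CMP,DSK}. Dong and Ma \cite{DM} point out that the existence of an optimal algorithm is unclear in general. They prove it under regularity conditions, including a unique optimal arm and uniform convergence of R\'enyi divergences to $\KL$. Wagenmaker and Foster \cite{WF} identify learning the minimizer in \eqref{eq:GL} as the main difficulty, and prove finite-time bounds for regular models.

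We use several known ideas. The pattern of estimating, testing and committing comes from \cite{GL,LS,DM}, and accumulating allocations over time from \cite{GK}. Lemma~\ref{lem:amp} combines Csisz\'ar's conditioning argument \cite{Csiszar} with the one behind correlation rounding and entropic de Finetti theorems \cite{RT,GKo}. Testing along a sequence of closed sets follows Dembo and Peres \cite{DP}.

\subsection{Contributions}

Our only standing assumption says that values can be observed.

\begin{assumption}\label{as:value}
The value $\mu_i(\nu)$ depends only on $\nu_i$. It has an estimator, computed from samples of arm $i$, that converges in probability at every $\nu\in\cM$.
\end{assumption}

For finite means this holds in every model, by the law of large numbers. For centers of symmetry it also holds in every model: take the root $x$ of $\sum_j\arctan(X_j-x)=0$.

Call $f:\cM\to[0,\infty]$ \emph{attainable} if one algorithm satisfies
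\[
\limsup_{T\to\infty}\frac{R_T(\nu)}{\log T}\le f(\nu)\quad\text{and}\quad R_T(\nu)\le(\log T)^{O(1)}\qquad\text{for every }\nu\in\cM .
\]
Implicit constants may depend on $\nu$, so the second condition is automatic where $f$ is finite. An algorithm that attains $f=c$ is \emph{asymptotically optimal}.

In Section~\ref{sec:conv} we characterize the attainable functions of every model (Theorem~\ref{thm:main}). In Section~\ref{sec:number} we show that in weakly $\sigma$-compact models the criterion reduces to estimating one number (Theorem~\ref{thm:number}). In Section~\ref{sec:examples} we prove that the smallest attainable multiple of $c$ under symmetric noise is $4c$ (Theorem~\ref{thm:sym}), and we treat structured bandits with a moment bound. All results are asymptotic. We make no claim of computational efficiency.

\section{Optimal algorithms via consistent solvers}

\subsection{Solvers without a convergence rate}

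A \emph{plan} is a pair $(A,\eta)$, where $A\subseteq[K]$ is a nonempty set of candidate arms and $\eta\in[0,\infty)^K$. Its cost at $\nu\in\cM$ is
\[
\cost_\nu(A,\eta)=\sum_i\eta_i\Delta_i(\nu)\ \text{ if }A\subseteq O(\nu),\qquad \cost_\nu(A,\eta)=\infty\ \text{ otherwise.}
\]
The plan \emph{misses} $\lambda\in\cM$ at $\nu'\in\cP^K$ if
\[
A\cap O(\lambda)=\emptyset\quad\text{and}\quad\sum_i\eta_i\KL(\nu'_i,\lambda_i)<1 .
\]
The \emph{trivial plan} $([K],0)$ misses nothing.

\begin{definition}
A solver is a sequence of possibly randomized measurable maps $\Sol_\ell$, where $\Sol_\ell$ takes $\ell$ samples of each arm and returns an element of a finite set $\cZ_\ell$ of plans. It is $f$-bounding if, as $\ell\to\infty$,
\begin{itemize}
\item[(S1)] $\sup_{\nu'\in\cP^K}\PP_{\nu'}(\Sol_\ell\text{ misses }\lambda\text{ at }\nu')\to0$ for each $\lambda\in\cM$;
\item[(S2)] $\PP_\nu(\cost_\nu(\Sol_\ell)>t)\to0$ for each $\nu\in\cM$ and $t>f(\nu)$.
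\end{itemize}
\end{definition}

Thus each constraint, and the objective, are met with probability tending to one. The convergence may be arbitrarily slow, at a speed depending on $\lambda$ and $\nu$. A bandit algorithm needs much more: error probability about $1/T$ from order $\log T$ samples, with the exact constant. The next lemma closes this gap.

Let $h$ be a $[0,1]$-valued function of $m$ samples of each arm. Given $n_i\ge m$ samples of each arm $i$, its \emph{U-statistic} is the average of $h$ over all ways to choose an ordered $m$-tuple of distinct samples from every arm.

\begin{lemma}[Amplification]\label{lem:amp}
Let $m\ge4$, $\min_in_i\ge m^8$, $0<x\le m^{10}$ and $\lambda\in\cP^K$. Suppose that $\EE_{\nu'}h\le1/m$ for every $\nu'\in\cP^K$ with $\sum_in_i\KL(\nu_i',\lambda_i)<x$. Then the U-statistic $U$ of $h$ satisfies
\[
\PP_\lambda(U\ge1-1/m)\le e^{-(1-4/m)x}.
\]
\end{lemma}
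Appendix~\ref{app:amp} contains the proof.

\subsection{The \PTC{} algorithm}

Fix a solver and put $\beta=1/(3(K+1)(K+2))$. Let $p_\ell(\nu')$ be the law of $\Sol_\ell$ under $\nu'$. For data $Y$ with $m$ samples of each arm, let $\hat p_\ell(Y)$ be the empirical law of the outputs of $\Sol_\ell$ on $\lfloor m/\ell\rfloor$ disjoint blocks. Each $\cZ_\ell$ is finite. By Hoeffding's inequality we can therefore fix a nondecreasing sequence $\ell(m)\le m$ that tends to infinity so slowly that, for all large $m$,
\begin{equation}\label{eq:pilot}
\sup_{\nu'\in\cP^K}\PP_{\nu'}\Big(\max_{\ell\le\ell(m)}\TV\big(\hat p_\ell(Y),p_\ell(\nu')\big)>\beta\Big)\le e^{-\sqrt m},
\end{equation}
and all plans in $\cZ_1,\dots,\cZ_{\ell(m)}$ have $\max_i\eta_i\le m$.

Let $q$ be a finitely supported law on plans. Its \emph{center} is the plan $(A(q),\eta(q))$ defined as follows. The set $A(q)=\{i:q(i\in A)>2\beta\}$ is nonempty because $2\beta<1/K$. The vector $\eta(q)$ is a centerpoint of the law of $\eta$: every closed half-space containing it has mass at least $1/(K+1)$. Such a point exists by Rado's theorem \cite{Rado}. It has the following property.
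\begin{itemize}
\item[(C)] An affine function that is negative at $\eta(q)$ is negative with $q$-probability at least $1/(K+1)$.
\end{itemize}
In particular $\eta(q)$ lies in the convex hull of the support.

For each arm the algorithm keeps three separate lists of samples, called pilot, test and comparison. Lists are reused across epochs, and an arm is pulled to extend a list only when a required entry is missing. In epoch $k$ we use
\[
m_k=4+\lceil k^{1/10}\rceil,\quad \ell_k=\ell(m_k),\quad I_k=\{j\in\mathbb N:\sqrt k\le j\le k\},\quad x_k=(1-4/m_k)|I_k| .
\]

\begin{algorithm}[h]
\caption{\PTC}
\begin{algorithmic}[1]
\FOR{$k=1,2,\dots$}
\STATE Let $q_k$ be $\hat p_{\ell_k}$ computed on the first $m_k$ pilot samples of each arm. Let $(A_k,\eta_k)$ be its center.
\STATE Let $h_k(Y)$ be the probability, over the solver's randomness, that $\TV(\hat p_{\ell_j}(Y),q_j)\le2\beta$ for all $j\in I_k$. Here $Y$ has $m_k$ samples of each arm.
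\STATE Compute the U-statistic $U_k$ of $h_k$ on the first $n_{k,i}=m_k^8+\lceil\sum_{j\le k}\eta_{j,i}\rceil$ test samples of each arm $i$.
\STATE Set $\bar A_k=\bigcup_{j\in I_k}A_j$ if $U_k\ge1-1/m_k$, and $\bar A_k=[K]$ otherwise.
\STATE For $i\in\bar A_k$, split the first $k^2$ comparison samples into $k$ equal blocks. Estimate $\mu_i$ on each block and take the median.
\STATE Play an arm of $\bar A_k$ with the largest median for $\tau_k=\lceil e^{x_k}/k^2\rceil$ rounds.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence of \PTC}\label{sec:conv}

\begin{theorem}[Arbitrary models]\label{thm:main}
Let $\cM$ be any model satisfying Assumption~\ref{as:value}. A function $f:\cM\to[0,\infty]$ is attainable if and only if an $f$-bounding solver exists. With any such solver, \PTC{} satisfies
\[
\limsup_{T\to\infty}\frac{R_T(\nu)}{\log T}\le f(\nu)\quad\text{and}\quad R_T(\nu)=O(\log^2T)\qquad\text{for every }\nu\in\cM .
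\]
\end{theorem}
This is proved in Appendix~\ref{app:main}. Optimal arms need not be unique, and minimizers in \eqref{eq:GL} need not exist, be unique or vary continuously.

\begin{corollary}\label{cor:point}
In every such model and at every $\nu\in\cM$, the infimum of $\limsup_TR_T(\nu)/\log T$ over consistent algorithms equals $c(\nu)$.
\end{corollary}
So $c$ is the only possible benchmark. The question is whether one algorithm can reach it at all instances together.

\subsection{Reduction to estimating one number}\label{sec:number}

\begin{assumption}\label{as:sigma}
$\cM$ is the union of weakly compact sets $F_1\subseteq F_2\subseteq\cdots$, on each of which the values $\mu_i$ are weakly continuous.
\end{assumption}

No dominating measure is required. The assumption holds for bounded rewards, for rewards with a known or unknown moment of order above one, and for symmetric rewards with a moment of unknown positive order. In each case the vector of values may be confined to any closed set.

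\begin{theorem}[Weakly $\sigma$-compact models]\label{thm:number}
Under Assumptions~\ref{as:value} and~\ref{as:sigma}, the following are equivalent for $f:\cM\to[0,\infty]$.
\begin{itemize}
\item[(i)] Some consistent algorithm has $\limsup_TR_T(\nu)/\log T\le f(\nu)$ for all $\nu\in\cM$.
\item[(ii)] There are possibly randomized estimators $\hat c_\ell\in[0,\infty]$, based on $\ell$ samples of each arm, such that for every $\nu\in\cM$
\[
\PP_\nu(\hat c_\ell<t)\to0\ \text{ if }t<c(\nu),\qquad \PP_\nu(\hat c_\ell>t)\to0\ \text{ if }t>f(\nu).
\]
\item[(iii)] $f$ is attainable.
\end{itemize}
In particular, an asymptotically optimal algorithm exists if and only if $c$ has a consistent estimator.
\end{theorem}
Condition (ii) asks for no allocation, no uniformity and no guarantee outside the model. Appendix~\ref{app:number} proves this theorem and Corollary~\ref{cor:point}.

\section{Applications}\label{sec:examples}

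Define $\bar c\ge c$ as in \eqref{eq:GL}, with $\Alt(\nu)$ replaced by
\[
\overline{\Alt}(\nu)=\{\lambda\in\cM:\ \lambda_i=\nu_i\text{ for }i\in O(\nu),\ \ \mu_b(\lambda)\ge\mu^*(\nu)\text{ for some }b\notin O(\nu)\}.
\]

\subsection{Super-heavy tail MAB}

Let $\Theta$ be a linear subspace of $\R^K$. The choice $\Theta=\R^K$ is the ordinary MAB, and other choices are linear bandits. In the model $\cM_\Theta$, arm $i$ returns $\theta_i+\xi_i$ and has value $\theta_i$, where $\theta\in\Theta$. The noise $\xi_i$ is symmetric and has $\EE|\xi_i|^\alpha<\infty$ for some unknown $\alpha>0$. Its law is otherwise arbitrary and may differ between arms. For $\Theta=\R^K$ and noises with densities, this is the setting of \cite{Dorn}.

Let $P^y$ be the reflection of a law $P$ about the point $y$, and put $I(P,y)=\KL\big(P,\tfrac12(P+P^y)\big)$.

\begin{theorem}[Symmetric noise]\label{thm:sym}
In the model $\cM_\Theta$ the following hold.
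\begin{itemize}
\item[(a)] The constant $c(\nu)$ is finite. The constraints in \eqref{eq:GL} are equivalent to $\sum_i\eta_iI(\nu_i,y_i)\ge1$ for all $y\in\Theta$ that agree with $\theta$ on $O(\nu)$ and have $\max_iy_i>\max_i\theta_i$.
\item[(b)] One algorithm has $\limsup_TR_T(\nu)/\log T\le4c(\nu)$ on every instance, and $R_T(\nu)/\log T\to c(\nu)$ on every instance whose noises have densities.
\item[(c)] Let $\Theta=\R^2$ and $\kappa<4$. No consistent algorithm has $\limsup_TR_T(\nu)/\log T\le\kappa\,c(\nu)$ on every instance.
\end{itemize}
\end{theorem}
The proof is in Appendices~\ref{app:upper} and~\ref{app:four}. Part (c) uses only bounded rewards. So the obstruction comes from the fine structure of the noise, and heavy tails play no role in it.

\subsection{Heavy-tail MAB}

\begin{corollary}\label{cor:compact}
If $\cM$ is weakly compact with continuous values, then $\bar c$ is attainable.
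\end{corollary}
Appendix~\ref{app:upper} gives the proof. The corollary covers rewards with $\EE|X|^{1+\alpha}\le\sigma^{1+\alpha}$ whose mean vector lies in any closed set, such as the linear, Lipschitz or unimodal vectors. It is exact at each instance where $\bar c=c$. Without structure, $\bar c$ is the constant of \cite{AJK}.

\subsection{Gaussian MAB}

Assumption~\ref{as:sigma} cannot be dropped from Theorem~\ref{thm:number}. The example builds on the problem of deciding whether a mean is rational \cite{Cover}. For $x\in[0,1]$ let
\[
\nu^x=(\mathcal N(x,1),\mathcal N(-1,1)),\qquad\lambda^x=(\mathcal N(x,1),\mathcal N(2,1)).
\]
Let $\cM$ contain $\nu^x$ for rational $x$ and $\lambda^x$ for irrational $x$. All sets $\Alt(\cdot)$ are empty, so $c\equiv0$, which is trivially estimable.

Suppose a $0$-bounding solver exists. Let $\phi_\ell(x)$ be the probability under $\nu^x$ that it returns $A=\{1\}$ and $\eta_2<1/5$. For rational $x$, (S2) gives $\phi_\ell(x)\to1$. For irrational $x$ such a plan misses $\lambda^x$ at $\nu^x$, so $\phi_\ell(x)\to0$. Each $\phi_\ell$ is continuous, and by Baire's theorem the indicator of the rationals is not a pointwise limit of continuous functions. By Theorem~\ref{thm:main}, $c$ is not attainable.

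\section{Conclusion and future work}

Whether a bandit model has an asymptotically optimal algorithm is a question about consistency of estimators. Once it is answered, the sharp error exponent follows from Lemma~\ref{lem:amp}. For symmetric noise an optimal algorithm exists if densities are assumed, and otherwise a factor of exactly $4$ is lost in the worst case. Open directions include efficient solvers with finite-time guarantees for concrete classes, and an analogue of Theorem~\ref{thm:main} for controlled Markov chains.

\appendix

\section{Proof of Lemma~\ref{lem:amp}}\label{app:amp}

Let $H=-\log\PP_\lambda(U\ge1-1/m)$. We may assume $H<x$. Let $\pi$ be the law of the samples $(X_{i,s})$ under $\lambda$, conditioned on $U\ge1-1/m$. Its divergence from the unconditioned law is $H$, and it is invariant under permutations within each arm. Expectations below are under $\pi$.

For $0\le t\le m^6$, let $\mathcal F_t$ be generated by the first $t$ samples of every arm. Let $\nu_i^t$ be the conditional law of $X_{i,t+1}$ given $\mathcal F_t$. By symmetry it is the conditional law of every later sample of arm $i$ as well. Put $b_{t,i}=\EE\,\KL(\nu_i^t,\lambda_i)$ and $b_t=\sum_ib_{t,i}$.

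The divergence of a law from a product measure is at least the sum of the divergences of its marginals. Together with the chain rule this gives
\begin{equation}\label{eq:H}
H\ge\sum_i(n_i-t)b_{t,i}\ge(1-m^{-2})\sum_in_ib_{t,i}.
\end{equation}
Hence $0\le b_t\le2m^2$. Telescoping over $t=0,m,2m,\dots,m^6$, we find $t\le m^6-m$ with $b_{t+m}-b_t\le2m^{-3}$. Fix this $t$.

Let $\pi^t$ be the conditional law, given $\mathcal F_t$, of the next $m$ samples of every arm. Expand $\EE\,\KL(\pi^t,\lambda^{\otimes m})$ by the chain rule over these $Km$ variables. In each term a variable $X_{i,s}$ is conditioned on some of the other variables generating $\mathcal F_{t+m}$. Replacing $X_{i,s}$ by $X_{i,t+m+1}$ leaves the term unchanged. Conditioning on all of $\mathcal F_{t+m}$ can then only increase it, by convexity. So the term is at most $b_{t+m,i}$. The marginals of $\pi^t$ are the $\nu_i^t$, and therefore
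\[
\EE\,\KL\big(\pi^t,(\nu^t)^{\otimes m}\big)=\EE\,\KL(\pi^t,\lambda^{\otimes m})-mb_t\le m(b_{t+m}-b_t)\le2m^{-2}.
\]
The inequalities of Pinsker and Jensen give $\EE\,\TV(\pi^t,(\nu^t)^{\otimes m})\le1/m$.

By symmetry, $\EE\int h\,d\pi^t=\EE U\ge1-1/m$. Thus $\EE\int h\,d(\nu^t)^{\otimes m}\ge1-2/m$. By hypothesis the last integral is at most $1/m$ unless $\sum_in_i\KL(\nu_i^t,\lambda_i)\ge x$. This event therefore has probability at least $1-3/m$. Now \eqref{eq:H} yields $H\ge(1-m^{-2})(1-3/m)x\ge(1-4/m)x$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the change-of-measure inequality of \cite{GMS}. For any algorithm, any $\nu',\lambda\in\cP^K$ and any $[0,1]$-valued function $Z$ of the first $T$ rounds,
\begin{equation}\label{eq:com}
\sum_i\EE_{\nu'}N_i(T)\,\KL(\nu_i',\lambda_i)\ge\EE_{\nu'}Z\cdot\log\frac1{\EE_\lambda Z}-\log2 .
\end{equation}

For completeness, we first check that the lower bound $c$ holds in every model. Take a consistent algorithm and a subsequence along which $R_T(\nu)/\log T$ has a finite limit $L$. Refine it so that $\EE_\nu N_i(T)/\log T\to\eta_i$ for $i\notin O(\nu)$, and put $\eta_i=0$ on $O(\nu)$. Let $Z$ be the fraction of pulls in $O(\nu)$. Then $\EE_\nu Z\to1$, while $\EE_\lambda Z\le T^{-1+o(1)}$ for $\lambda\in\Alt(\nu)$. By \eqref{eq:com}, $(\eta_i+\varepsilon)_i$ is feasible in \eqref{eq:GL} for every $\varepsilon>0$. Hence $L\ge c(\nu)$.

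\paragraph{Necessity.}
Let an algorithm attain $f$. Given $\ell$ samples of each arm, put $T=\lfloor\ell^{1/4}\rfloor$. If $\log T<K$, return the trivial plan. Otherwise simulate $T$ rounds of the algorithm on each of $\lfloor\ell/T\rfloor$ disjoint blocks, and let $\bar N_i$ be the average number of pulls of arm $i$. Return
\[
A=\{i:\bar N_i\ge T/\log T\},\qquad\eta_i=\frac{\bar N_i+1}{\log T-\sqrt{\log T}} .
\]
The set $A$ is nonempty, and there are finitely many possible outputs. By Chebyshev's inequality, $\max_i|\bar N_i-\EE_{\nu'}N_i(T)|\le1$ with probability tending to one, uniformly in $\nu'$. We work on this event.

Suppose $A\cap O(\lambda)=\emptyset$. Apply \eqref{eq:com} to a fresh run, with $Z$ the fraction of pulls in the now fixed set $A$. We have $\EE_{\nu'}Z\ge1-2K/\log T$ and $\EE_\lambda Z\le(\log T)^{O(1)}/T$. So the right side of \eqref{eq:com} is at least $\log T-O(\log\log T)$, with a constant independent of $\nu'$. For large $T$ the plan does not miss $\lambda$, which proves (S1).

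If $\nu'=\nu\in\cM$, then $A\subseteq O(\nu)$ for large $T$, and the cost is at most $(R_T(\nu)+2\sum_i\Delta_i(\nu))/(\log T-\sqrt{\log T})$. This proves (S2).

\paragraph{Sufficiency, step 1: wrong commitments.}
Let $\lambda\in\cM$ be the true instance. Take $k$ so large that \eqref{eq:pilot} holds for $m_k$ and the supremum in (S1) is at most $\beta$ for all $\ell_j$ with $j\in I_k$. Condition on $q_1,\dots,q_k$. This fixes $h_k$ and the counts $n_{k,i}$, and does not affect the test samples. Suppose that $A_j\cap O(\lambda)=\emptyset$ for all $j\in I_k$.

We check the hypothesis of Lemma~\ref{lem:amp} with $m=m_k$ and $x=|I_k|\le m_k^{10}$. Assume that some $\nu'$ has
\[
\sum_in_{k,i}\KL(\nu'_i,\lambda_i)<|I_k|\quad\text{and}\quad\EE_{\nu'}h_k>1/m_k\ge e^{-\sqrt{m_k}} .
\]
By \eqref{eq:pilot} and the triangle inequality, $\TV(p_{\ell_j}(\nu'),q_j)\le3\beta$ for all $j\in I_k$. So a plan $(A,\eta)$ drawn from $q_j$ misses $\lambda$ at $\nu'$ with probability at most $4\beta$. It has $A\not\subseteq A_j$ with probability at most $2K\beta$. Hence
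\[
q_j\Big(\sum_i\eta_i\KL(\nu_i',\lambda_i)<1\Big)\le(2K+4)\beta<\frac1{K+1}.
\]
All these divergences are finite, so (C) gives $\sum_i\eta_{j,i}\KL(\nu_i',\lambda_i)\ge1$. Summing over $j\in I_k$ contradicts the choice of $\nu'$. Lemma~\ref{lem:amp} therefore applies, and
\[
\PP_\lambda\big(\bar A_k\cap O(\lambda)=\emptyset\big)\le e^{-x_k}.
\]

By Assumption~\ref{as:value}, a block estimate in line 6 errs by at least a third of the smallest positive gap with probability at most some $\varepsilon_k\to0$. A median does so with probability at most $2^k\varepsilon_k^{k/2}$, which is below $e^{-k}$ for large $k$. So the arm in line 7 is suboptimal with probability at most $(K+1)e^{-x_k}$. Since $x_k\sim k$, the series $\sum_k\tau_ke^{-x_k}$ converges. The total expected regret of line 7 is finite.

\paragraph{Step 2: exploration.}
We have $\log\tau_k\sim k$. So the number of epochs begun by round $T$ is at most a deterministic $k_T\sim\log T$. The three lists have length $O(k^2)$ after epoch $k$. With step 1, this gives $R_T=O(\log^2T)$ on every instance.

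Now let the true instance $\nu$ have $f(\nu)<\infty$. By (S2) there are numbers $t_\ell\to f(\nu)$ with $\PP_\nu(\cost_\nu(\Sol_\ell)>t_\ell)\le\beta$ for large $\ell$. Call $q_j$ \emph{accurate} if $\TV(q_j,p_{\ell_j}(\nu))\le\beta$. For large $j$, an accurate $q_j$ gives mass at most $2\beta$ to plans of cost above $t_{\ell_j}$. The definition of $A_j$ and property (C) then give
\begin{equation}\label{eq:cheap}
A_j\subseteq O(\nu),\qquad\sum_i\eta_{j,i}\Delta_i(\nu)\le t_{\ell_j}.
\end{equation}

Call epoch $k$ \emph{bad} if some $q_j$ with $j\in I_k$ is inaccurate, or if $U_k<1-1/m_k$. For large $k$, the first event has probability at most $k\exp(-k^{1/40})$ by \eqref{eq:pilot}. Outside it, $\EE_\nu h_k\ge1-e^{-\sqrt{m_k}}\ge1-1/(2m_k)$. Hoeffding's bound for U-statistics \cite[Section 5]{Hoeffding} states that
\[
\PP(U\le\EE U-u)\le\exp\big(-2\lfloor\textstyle\min_in_i/m\rfloor u^2\big).
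\]
So the second event has conditional probability at most $\exp(-m_k^5/2)$.

Both bounds decay faster than any power of $k$. Let $k^*$ be the maximum of the last bad epoch and a large constant. Then $\EE(k^*)^2<\infty$. After epoch $k^*$, \eqref{eq:cheap} holds for all $j\in I_k$, and line 6 pulls only optimal arms. The expected regret from filling the lists is thus at most
\[
O\big(\EE(k^*)^2\big)+O(m_{k_T}^8)+\sum_{k\le k_T}t_{\ell_k}=(f(\nu)+o(1))\log T. \qed
\]

\section{Proofs of Theorem~\ref{thm:number} and Corollary~\ref{cor:point}}\label{app:number}

\paragraph{Notation.}
The Donsker--Varadhan formula says that $\KL(P,Q)$ is the supremum of $Pg-\log Qe^g$ over bounded continuous $g$, where $Pg=\int g\,dP$. In particular $\KL$ is weakly lower semicontinuous. The space $\cP^2$ is separable and metrizable, so countably many functions $g_1=0,g_2,\dots$ suffice for all $P,Q$. Enlarge this list so that it also determines weak convergence. Put
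\[
D_s(P,Q)=\max_{v\le s}\{Pg_v-\log Qe^{g_v}\},\qquad d(\nu,\nu')=\sum_{i,v}2^{-v}\min\{1,|\nu_ig_v-\nu'_ig_v|\}.
\]
Then $0\le D_s\uparrow\KL$, each $D_s$ is continuous, and $d$ metrizes the weak topology. Moreover $D_s(\nu_i,Q)$ is $d$-uniformly continuous in $\nu$, uniformly in $Q$.

Let $\hat\nu_n$ be the tuple of empirical laws of $n$ samples of each arm. Since $\sup_{\nu'}\EE_{\nu'}d(\hat\nu_n,\nu')\to0$, there are positive $r_n\to0$ with
\begin{equation}\label{eq:rn}
\sup_{\nu'\in\cP^K}\PP_{\nu'}\big(d(\hat\nu_n,\nu')\ge r_n\big)\to0 .
\end{equation}

Suppose $\eta$ is feasible in \eqref{eq:GL} at $\nu$, and $\varepsilon>0$. Let $\eta^s_i=s$ for $i\in O(\nu)$ and $\eta_i^s=(1+\varepsilon)\eta_i$ otherwise. If $\lambda\in\cM$ makes some arm of $O(\nu)$ suboptimal, then
\begin{equation}\label{eq:limit}
\lim_{s\to\infty}\sum_i\eta_i^sD_s(\nu_i,\lambda_i)>1 .
\end{equation}
Indeed, either $\lambda_i\ne\nu_i$ for some $i\in O(\nu)$ and the limit is infinite, or $\lambda\in\Alt(\nu)$.

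\paragraph{Proof of Corollary~\ref{cor:point}.}
We may assume $c(\nu)<\infty$. Let $\Sol_n$ return $(O(\nu),\eta^n)$ if $d(\hat\nu_n,\nu)<r_n$, and the trivial plan otherwise. Fix $\lambda$ with $O(\lambda)\cap O(\nu)=\emptyset$. By \eqref{eq:limit} and continuity of $D_s$, for large $n$ the first plan does not miss $\lambda$ at any $\nu'$ within $2r_n$ of $\nu$. At all other $\nu'$ the output is trivial with probability tending to one uniformly, by \eqref{eq:rn}. So the solver is $f$-bounding, where $f(\nu)=(1+\varepsilon)\sum_i\eta_i\Delta_i(\nu)$ and $f=\infty$ elsewhere. Apply Theorem~\ref{thm:main}. \qed

\paragraph{Truncated programs.}
From now on Assumption~\ref{as:sigma} holds. The sets $B_{a,m}=\{\lambda\in F_m:\Delta_a(\lambda)\ge1/m\}$ are compact and increase with $m$. Put
\[
c_{m,s}(\nu,a)=\min\Big\{\sum_i\eta_i\Delta_i(\nu):\ \eta\in[0,s]^K,\ \sum_i\eta_iD_s(\nu_i,\lambda_i)\ge1\ \ \forall\lambda\in B_{a,m}\Big\},
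\]
with value $\infty$ if the program is infeasible.

\begin{lemma}\label{lem:usc}
Let $\nu^n\to\nu$ within one $F_j$, let $a_n\in O(\nu^n)$, and let $s_n\to\infty$. Then $\limsup_nc_{m,s_n}(\nu^n,a_n)\le c(\nu)$ for every $m$.
\end{lemma}
\begin{proof}
Passing to subsequences, we may take $a_n=a$ constant. Then $a\in O(\nu)$. Let $\eta$ be feasible in \eqref{eq:GL}. The sums in \eqref{eq:limit} are continuous in $\lambda$ and nondecreasing in $s$. By compactness, for some $s$ their minimum over $B_{a,m}$ exceeds $1$. This remains true with $\nu^n$ in place of $\nu$ for large $n$. So $\eta^s$ is eventually feasible for $c_{m,s_n}(\nu^n,a)$, and its objective value tends to $(1+\varepsilon)\sum_i\eta_i\Delta_i(\nu)$.
\end{proof}

Let integers $s=s(n)$ tend to infinity so slowly that, for large $n$, we have $s\le\log n$ and $d(\nu,\nu')\le2r_n$ implies
\begin{equation}\label{eq:close}
|D_s(\nu_i,Q)-D_s(\nu_i',Q)|\le s^{-2}\ \ \forall i,Q,\qquad|\Delta_i(\nu)-\Delta_i(\nu')|\le s^{-2}\ \ \forall i\ \text{ if }\nu,\nu'\in F_s .
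\end{equation}
Given $n$ samples of each arm, let $J\le s$ be the least index with $d(\hat\nu_n,F_J)<r_n$, if there is one. Let $\tilde\nu$ be the first point of a fixed countable dense subset of $F_J$ with $d(\hat\nu_n,\tilde\nu)<r_n$. As $\tilde\nu$ takes countably many values, all choices below are measurable.

\paragraph{(iii)$\Rightarrow$(i)$\Rightarrow$(ii).}
The first implication is immediate. For the second, simulate the algorithm for $T=s(n)$ rounds on disjoint blocks, and let $\bar N_i$ be the average counts. Put $\hat c_n=\sum_i\Delta_i(\tilde\nu)\bar N_i/\log T$, or $0$ if this is undefined. By Chebyshev's inequality, \eqref{eq:rn} and \eqref{eq:close}, $\hat c_n-R_T(\nu)/\log T\to0$ in probability. Together with (i) and the lower bound, this gives (ii).

\paragraph{(ii)$\Rightarrow$(iii).}
We build an $f$-bounding solver. Let $\psi(x)=x/(1+x)$, $\psi(\infty)=1$, and $u_\ell(\nu')=\EE_{\nu'}\psi(\hat c_\ell)$ for $\nu'\in\cP^K$. By (ii),
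\begin{equation}\label{eq:u}
\psi(c(\nu))\le\liminf_\ell u_\ell(\nu)\le\limsup_\ell u_\ell(\nu)\le\psi(f(\nu))\qquad(\nu\in\cM).
\end{equation}
For $\ell\le s$, let $\hat u_\ell$ be the average of $\psi(\hat c_\ell)$ over $\lfloor n/\ell\rfloor$ disjoint blocks. Call the data \emph{typical} for $\nu'$ if $d(\hat\nu_n,\nu')<r_n$ and $|\hat u_\ell-u_\ell(\nu')|\le1/s$ for all $\ell\le s$. Under $\nu'$ this has probability tending to one, uniformly in $\nu'$.

Let $a$ be the first optimal arm of $\tilde\nu$. Let $M$ be the largest $m\in\{J,\dots,s\}$ with
\begin{equation}\label{eq:afford}
\psi\big(c_{m,s}(\tilde\nu,a)\big)\le\max_{m\le\ell\le s}\hat u_\ell+\frac1m .
\end{equation}
In words, we guard against as many alternatives as the estimated budget allows. Let $\eta$ be a minimizer for $c_{M,s}(\tilde\nu,a)$. Return $(\{a\},\eta')$, where $\eta_i'$ is $\eta_i/(1-K/s)+1/M$ rounded up to a multiple of $1/s$. If $s\le K$, or if $J$, $M$ or $\eta$ does not exist, return the trivial plan. For each $n$ there are finitely many outputs.

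\emph{Proof of (S2).} Let $\nu\in F_j$ with $f(\nu)<\infty$, and take any sequence of data typical for $\nu$. For large $n$ we have $J\le j$ and $a\in O(\nu)$, and $\tilde\nu\to\nu$ within $F_j$. By Lemma~\ref{lem:usc} and \eqref{eq:u}, each fixed $m\ge j$ eventually satisfies \eqref{eq:afford}; use $\ell=s$ on the right. Hence $M\to\infty$. Then \eqref{eq:afford} at $m=M$ and \eqref{eq:u} give $\limsup c_{M,s}(\tilde\nu,a)\le f(\nu)$. By \eqref{eq:close}, $\sum_i\eta_i\Delta_i(\nu)\le c_{M,s}(\tilde\nu,a)+K/s$. So the cost is at most $f(\nu)+o(1)$.

\emph{Proof of (S1).} Fix $\lambda\in\cM$. Choose $m$ such that $\lambda\in B_{a,m}$ for all $a\notin O(\lambda)$. Suppose that for infinitely many $n$ there are $\nu^n\in\cP^K$ and data typical for $\nu^n$ on which the plan misses $\lambda$ at $\nu^n$. It suffices to derive a contradiction.

The plan is nontrivial and $\lambda\in B_{a,m}$. If $M\ge m$, then \eqref{eq:close} gives $\sum_i\eta_i\KL(\nu^n_i,\lambda_i)\ge1-K/s$, and the plan does not miss $\lambda$. So $J\le M<m$. For large $n$ it follows that $\tilde\nu\in F_m$ and that \eqref{eq:afford} fails at $m$. Since $\eta'_i>1/m$, it also follows that $\sum_i\KL(\nu_i^n,\lambda_i)<m$.

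Along a subsequence, $\tilde\nu$ and hence $\nu^n$ converge weakly to some $\nu\in F_m$. For fixed $\ell$, the laws $(\nu^n)^{\otimes\ell}$ have divergence at most $\ell m$ from $\lambda^{\otimes\ell}$, so their densities are uniformly integrable. By the Dunford--Pettis theorem, their weak convergence to $\nu^{\otimes\ell}$ extends to all bounded Borel functions. Thus $u_\ell(\nu^n)\to u_\ell(\nu)$. The failure of \eqref{eq:afford} and Lemma~\ref{lem:usc} now give
\[
u_\ell(\nu)+1/m\le\psi(c(\nu))\qquad\text{for all }\ell\ge m,
\]
contradicting \eqref{eq:u}. So the solver is $f$-bounding, and Theorem~\ref{thm:main} gives (iii). \qed

\section{Proofs of Corollary~\ref{cor:compact} and Theorem~\ref{thm:sym}(a,b)}\label{app:upper}

\paragraph{A sufficient condition.}
Under Assumption~\ref{as:sigma}, list as $G_1,G_2,\dots$ the compact sets
\[
\{\nu\in F_m:\ \Delta_i(\nu)=0\text{ for }i\in O,\ \ \Delta_i(\nu)\ge1/m\text{ for }i\notin O\},\qquad m\ge1,\quad O\subseteq[K].
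\]
They cover $\cM$. Consider the following property.
\begin{itemize}
\item[$(*)$] If $\nu^n\to\nu$ within one $G_j$ and $\lambda^n\in\overline{\Alt}(\nu^n)$, then there are $\lambda\in\overline{\Alt}(\nu)$ and a subsequence along which $\KL(\nu_i,\lambda_i)\le\liminf\KL(\nu_i^n,\lambda_i^n)$ for all $i$.
\end{itemize}
We claim that $(*)$ makes $\bar c$ attainable. If $\eta$ is feasible for $\bar c(\nu)$, then $(1+\varepsilon)\eta$ is feasible for $\bar c(\nu^n)$ for large $n$; otherwise $(*)$ would produce a violated constraint at $\nu$. So $\bar c$ is upper semicontinuous on each $G_j$.

Take the first $G_j$ that meets the closed ball of radius $r_n$ around $\hat\nu_n$. Let $\hat c_n$ be the supremum of $\bar c$ over the intersection, or $0$ if there is no such $G_j$. With probability tending to one, this $G_j$ is the first set containing the true $\nu$, and the ball contains $\nu$. So $\hat c_n\to\bar c(\nu)\ge c(\nu)$ in probability. Theorem~\ref{thm:number} proves the claim.

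For Corollary~\ref{cor:compact}, let $\lambda$ be a limit point of $\lambda^n$. Then $(*)$ follows from continuity of the values and lower semicontinuity of $\KL$. \qed

\paragraph{Part (a).}
Write $\JS(P,P')=\frac12\KL(P,\bar P)+\frac12\KL(P',\bar P)$, where $\bar P=\frac12(P+P')$. By reflection, $I(P,y)=\JS(P,P^y)$. If $Q$ is symmetric about $y$, then
\[
\KL(P,Q)=\tfrac12\KL(P,Q)+\tfrac12\KL(P^y,Q)=I(P,y)+\KL\big(\tfrac12(P+P^y),Q\big).
\]
So the minimum over such $Q$ is $I(P,y)$, attained at $\frac12(P+P^y)$. This law has the same finite moments as $P$, which gives the stated constraints. It has a density if $P$ does, so $c$ is unchanged when the model is restricted to noises with densities.

The function $I$ is jointly lower semicontinuous, is at most $\log2$, and vanishes only when $y$ is the center of $P$. If $P^n\to P$ weakly and $|y^n|\to\infty$, then tightness gives $\TV(P^n,(P^n)^{y^n})\to1$, and so $I(P^n,y^n)\to\log2$. Hence $\inf_{y\ge\mu^*(\nu)}I(\nu_i,y)>0$ for $i\notin O(\nu)$. The reciprocals of these infima form a feasible $\eta$, so $c(\nu)<\infty$.

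\paragraph{Part (b).}
Let $F_m$ consist of the instances with $|\theta_i|\le m$ and $\EE|\xi_i|^{1/m}\le m$ for all $i$. These sets increase, by Jensen's inequality. By Prokhorov's theorem and Fatou's lemma, the corresponding centers and noise laws form a compact set. They map continuously and injectively onto $F_m$. So Assumption~\ref{as:sigma} holds.

We check $(*)$. Let $y^n\in\Theta$ be the vector of centers of $\lambda^n$, and fix $a\in O(\nu)$. Along a subsequence, $y^n$ converges in $[-\infty,\infty]^K$ and stays in one cone $\{y\in\Theta:y_b\ge y_a\}$ with $b\notin O(\nu)$. Let $S\supseteq O(\nu)$ be the set of coordinates with finite limits. The projection of a polyhedral cone onto these coordinates is closed. So some $y$ in the cone has $y_i=\lim y_i^n$ for $i\in S$.

Put $\lambda_i=\frac12(\nu_i+\nu_i^{y_i})$. Then $\lambda\in\overline{\Alt}(\nu)$ and
\[
\KL(\nu_i,\lambda_i)=I(\nu_i,y_i)\le\liminf I(\nu_i^n,y_i^n)\le\liminf\KL(\nu_i^n,\lambda_i^n).
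\]
The first inequality is lower semicontinuity for $i\in S$. For $i\notin S$ its right side equals $\log2$. Thus $\bar c$ is attainable.

It remains to compare $\bar c$ with $c$. Let $\eta$ be feasible for $c(\nu)$, and let $y$ be the vector of centers of an element of $\overline{\Alt}(\nu)$. For $\varepsilon>0$, the vector $y^\varepsilon=\theta+(1+\varepsilon)(y-\theta)$ is one of those in part (a). So $\sum_i\eta_iI(\nu_i,y_i^\varepsilon)\ge1$.

The law $\nu_i^{y_i}$ is the translate of $\nu_i$ by $2(y_i-\theta_i)$. The function $\sqrt{\JS}$ is a metric \cite{ES} and is invariant under translations. For $\varepsilon=1$ the triangle inequality gives $I(\nu_i,y_i^1)\le4I(\nu_i,y_i)$. So $4\eta$ is feasible for $\bar c(\nu)$, and $\bar c\le4c$.

If the noises have densities, their translates are continuous in total variation. Since $\JS$ is continuous in total variation, each $I(\nu_i,\cdot)$ is continuous. Letting $\varepsilon\to0$ shows that $\eta$ itself is feasible, so $\bar c(\nu)=c(\nu)$. \qed

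\section{Proof of Theorem~\ref{thm:sym}(c)}\label{app:four}

We exhibit two families of instances whose constants differ by a factor close to $4$, and show that no estimator separates them.

\paragraph{Two families.}
Arm 1 always returns $2$. Arm 2 returns $4B-2L+SW$, where $B\sim\mathrm{Bin}(L,\frac12)$, $S$ is a uniform sign, $W$ has a law $\rho$ on $[0,1]$, and the three are independent. Call this reward law $P$. It is symmetric about $0$, so $P^y$ is its translate by $2y$. By part (a),
\[
c=2\big/\inf_{y>2}I(P,y).
\]
The reward determines both $B$ and $SW$. So for an integer $q$, $I(P,2q)$ is the Jensen--Shannon divergence $j_q$ between the laws $p$ of $B$ and $p'$ of $B+q$.

Let $\mathrm{kl}$ be the divergence between Bernoulli laws. Then $j_q=\sum_z\frac{p_z+p'_z}2\,\mathrm{kl}\big(\frac{p_z}{p_z+p_z'},\frac12\big)$. Apply Pinsker's inequality, and then Cauchy--Schwarz with the function $z-(L+q)/2$:
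\[
j_q\ge\frac14\sum_z\frac{(p_z-p'_z)^2}{p_z+p'_z}\ge\frac{q^2}{2(L+q^2)}\ge\frac2{L+4}\qquad(q\ge2).
\]
For $q=1$, let $Z\sim\mathrm{Bin}(L+1,\frac12)$. Since $\mathrm{kl}(\frac12+x,\frac12)=2x^2+O(x^4)$,
\[
j_1=\EE\,\mathrm{kl}\Big(\frac Z{L+1},\frac12\Big)=\frac1{2(L+1)}+O(L^{-2}).
\]

If $\rho$ has a density, then $I(P,\cdot)$ is continuous, so $c\ge2/j_1=4L+O(1)$.

Call $\rho$ \emph{thin} if the law of $SW$ is singular with respect to each of its nonzero translates. Then $I(P,y)=\log2$ unless $y$ is an even integer. So $c\le L+4$.

Suppose (c) fails for some $\kappa<4$. Choose $L$ and $t$ with $\kappa(L+4)<t<2/j_1$, and take the estimators of Theorem~\ref{thm:number} for $f=\kappa c$. We can write $\PP(\hat c_n>t)=\phi_n(\rho)=\int h_n\,d\rho^{\otimes n}$ with a Borel function $h_n:[0,1]^n\to[0,1]$. Then
\begin{equation}\label{eq:sep}
\phi_n(\rho)\to1\ \text{ if $\rho$ has a density},\qquad\phi_n(\rho)\to0\ \text{ if $\rho$ is thin}.
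\end{equation}

\paragraph{A random law that imitates densities.}
Let $\rho_0$ be uniform on $[0,1]$, and $n_0=d_0=0$. Suppose $\rho_{j-1}$ is a random law whose density is constant on dyadic intervals of length $2^{-d_{j-1}}$. We construct $\rho_j$ in four steps.
\begin{enumerate}
\item By \eqref{eq:sep} and bounded convergence, choose a deterministic $n_j>n_{j-1}$ with $\EE\phi_{n_j}(\rho_{j-1})\ge3/4$.
\item Draw $N_j=2^{j+2}n_j^2$ independent points $W_{j,1},\dots,W_{j,N_j}$ from $\rho_{j-1}$.
\item Almost surely, $\sum_va_vW_{j,v}\ne0$ for all integer vectors $a$ with $0<\|a\|_1\le4$. Choose a deterministic $d_j>d_{j-1}$ such that, with probability at least $1-2^{-j}$, all these sums exceed $4\cdot2^{-d_j}$ in absolute value. Call this event $E_j$.
\item Let $\rho_j$ be the average over $v$ of the uniform law on the dyadic interval of length $2^{-d_j}$ containing $W_{j,v}$.
\end{enumerate}
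Given the past, a uniform point of the interval containing $W_{j,v}$ has law $\rho_{j-1}$. So $(\rho_j)$ is a martingale with nested supports, and almost surely it converges weakly to a law $\rho$.

With probability at least $1-n^2/N_j$, a sample of size $n$ from $\rho_j$ uses distinct indices $v$. Hence $\TV(\EE\rho_j^{\otimes n},\EE\rho_{j-1}^{\otimes n})\le n^2/N_j$. Total variation is weakly lower semicontinuous, so
\begin{equation}\label{eq:imitate}
\TV\big(\EE\rho^{\otimes n},\EE\rho_{j-1}^{\otimes n}\big)\le n^2\sum_{i\ge j}\frac1{N_i}.
\end{equation}
For $n=n_j$ the right side is at most $1/4$. Thus $\EE\phi_{n_j}(\rho)\ge1/2$ for every $j$.

\paragraph{The limit is thin.}
Taking $n=2$ and $j\to\infty$ in \eqref{eq:imitate} shows that $\EE\rho^{\otimes2}$ gives no mass to the diagonal. So $\rho$ almost surely has no atoms. By the Borel--Cantelli lemma, almost surely $E_j$ holds for all large $j$.

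Let $D$ be the support of $SW$ when $W\sim\rho$. Suppose $u,v,u',v'\in D$ and $u-v=u'-v'\ne0$. Each of the four points is within $2^{-d_j}$ of a signed point $\pm W_{j,\cdot}$; call these $u_j,v_j,u'_j,v'_j$. Then $|u_j-v_j-u'_j+v'_j|\le4\cdot2^{-d_j}$. On $E_j$ the four terms must therefore cancel in pairs. For large $j$ we have $u_j\ne v_j$, so $u_j=u'_j$ or $u_j=-v'_j$. In the limit, $u=u'$ or $u=-v'$.

Hence $D$ meets each of its nonzero translates in at most two points. As $\rho$ has no atoms, it is almost surely thin. By \eqref{eq:sep}, $\EE\phi_n(\rho)\to0$, which contradicts $\EE\phi_{n_j}(\rho)\ge1/2$. \qed

\end{document}
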